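# The Price of Anarchy of Radio Access Network Slicing with Degree-$d$ Congestion Is $2^{d-o(d)}$

Claude

*Autonomous unpublished manuscript*

***Abstract*—In the radio access network (RAN) slicing game of D'Oro, Restuccia, Melodia and Palazzo, tenants split their users among radio heads and weigh one common price list by private sensitivities. For linear congestion, those authors bound the *Price of Anarchy* (PoA) by $3/2$, the bound already known without tenant-specific costs. We determine how far this kind of guarantee extends to polynomial congestion of degree $d$ with nonnegative coefficients. With equal sensitivities, the PoA is known to be $O(d/\ln d)$. First, we construct games showing that unequal sensitivities raise it to $2^{d-o(d)}$, and we prove an upper bound with the same base. Then, for congestion equal to the $d$-th power of the utilization, we show that the worst case is $2^d e^{-(1+o(1))\sqrt{d\ln d}}$. In the same model, it is $\Theta(d)$ for two tenants and $\Theta((d/\ln d)^{M-1})$ for any fixed number $M\ge3$ of tenants, and we find its exact exponential rate when $M$ is proportional to $d$. Finally, for $d\ge2$, a second price list raises the PoA to the superexponential worst case of general splittable congestion games. All asymptotics are for $d\to\infty$.**

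## I. Introduction

RAN slicing lets a telco operator (TO) lease its remote radio heads (RRHs) to competing mobile virtual network operators (MVNOs). D'Oro *et al.* [1] model this market as a splittable congestion game. Each RRH has one leasing price, and each MVNO converts prices into costs through a private weight. With $M$ MVNOs, they prove that the Nash equilibrium (NE) costs at most $(3M+1)/(2M+2)$ times the social optimum. The same bound was known for games without player-specific costs [2], which suggests that private weights are harmless.

The congestion measure of [1] is linear in the load. However, the service it describes stays good up to a nominal number of users and deteriorates beyond that number. A power $d>1$ of the utilization is a natural model of this behavior. We ask how much of the guarantee survives in that model.

**Challenges.** Existing theory leaves a wide gap. If all weights are equal, the PoA is $O(d/\ln d)$ [5–7]. In general splittable congestion games, it is $\big((1+\sqrt{d+1})/2\big)^{d+1}$ for $d\ge 2$ [4]. The examples attaining this value give different players unrelated sets of resources. In the slicing game, every MVNO can use every RRH and all MVNOs rank the prices in the same order. Bounds based on local smoothness [4] make no use of this order.

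**Contributions.** We close this gap. Table I lists the results for congestion equal to the $d$-th power of the utilization. We also prove that the PoA is at most $(d+1)(d+2)2^{d-1}$ when each RRH has its own polynomial of degree at most $d$ with nonnegative coefficients. To our knowledge, these are the first superpolynomial lower bound and the first single-exponential upper bound for the game. They concern nonlinear congestion and do not change the constant $3/2$ at $d=1$.

Table I. WORST-CASE PoA UNDER $d$-TH POWER CONGESTION

| Setting | PoA | Source |
|---|---|---|
| Equal weights | $O(d/\ln d)$ | [5–7] |
| $M=2$ | $\Theta(d)$ | Theorem 8 |
| Fixed $M\ge3$ | $\Theta((d/\ln d)^{M-1})$ | Theorem 8 |
| $M/d\to\mu\in(0,\infty)$ | $\beta(\mu)^{d+o(d)}$, with explicit $\beta(\mu)\in(1,2)$ | Theorem 9 |
| Unrestricted $M$ | $2^d e^{-(1+o(1))\sqrt{d\ln d}}$ | Theorem 7 |
| Two price lists, unrestricted $M$, $d\ge2$ | $\big((1+\sqrt{d+1})/2\big)^{d+1}$ | Theorem 10 and [4] |

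**Paper Organization.** Section II defines the game, and Section III develops the tools. Section IV states the bounds. Sections V and VI review earlier work and conclude. The longer proofs are in the Appendix.

## II. RAN Slicing as a Congestion Game

### A. Problem Formulation

There are $M$ MVNOs and finitely many RRHs. MVNO $m$ has demand $n_m>0$ and chooses $\xi_{m,r}\ge0$ with $\sum_r\xi_{m,r}=n_m$. The load of RRH $r$ is $X_r=\sum_m\xi_{m,r}$.

RRH $r$ has price $p_r\ge0$, and MVNO $m$ has weight $\pi_m\ge0$. We put $\eta_{m,r}=\pi_mp_r$ and number the MVNOs by nondecreasing weight, so that

$$\eta_{1,r}\le\eta_{2,r}\le\dots\le\eta_{M,r}\quad\text{for every } r. \tag{1}$$

### B. Cost Functions

The cost of MVNO $m$ and the social cost are

$$c_m(\boldsymbol\xi)=\sum_r\xi_{m,r}\big(f_r(X_r)+\eta_{m,r}\big),\qquad C(\boldsymbol\xi)=\sum_mc_m(\boldsymbol\xi).$$

Let $d\ge1$ be an integer. In a *polynomial game*, each $f_r$ is a nonzero polynomial of degree at most $d$ with nonnegative coefficients. In a *power game*, $f_r(X)=(X/N_r)^d$ with capacity $N_r>0$. The game of [1] is the power game with $d=1$.

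**Definition 1.** An allocation is a NE if no MVNO can lower its cost by changing only its own variables. Let $C^{\rm NE}$ be the social cost of a NE and $C^{\rm OPT}$ the minimum social cost. We denote by $P(M,d)$ the supremum of $C^{\rm NE}/C^{\rm OPT}$ over all NEs of power games with $M$ MVNOs, and put $P(d)=\sup_MP(M,d)$. The supremum over all polynomial games is $\overline P(d)\ge P(d)$.

## III. Nash Equilibrium Analysis

This section answers three questions:

1) How does the order (1) constrain an equilibrium?
2) How can those constraints be turned into a bound on the PoA?
3) How can a single price list produce an inefficient equilibrium?

### A. Structure of the NE

Each $c_m$ is convex in the variables of MVNO $m$. Hence $\boldsymbol\xi$ is a NE if and only if there are marginal costs $\lambda_m>0$ such that

$$f_r(X_r)+\xi_{m,r}f_r'(X_r)+\eta_{m,r}\ge\lambda_m,\quad\text{with equality if }\xi_{m,r}>0. \tag{2}$$

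Call an RRH *used* if its load is positive. When working at one used RRH, we omit the index $r$ and write

$$\phi=f(X),\qquad s_m=\xi_m/X,\qquad F_j=\sum_{i\le j}s_i,\qquad \alpha=Xf'(X)/\phi\in[0,d].$$

In a power game, $\alpha=d$. With $x^+=\max\{x,0\}$, condition (2) reads

$$\alpha\phi s_m=(\lambda_m-\eta_m-\phi)^+. \tag{3}$$

Given $D>0$, define the *level* $q_j$ of MVNO $j$ as the unique positive solution of

$$\sum_{i\le j}(\lambda_i-q_j)^+=Dq_j. \tag{4}$$

We take $D=d$ everywhere except in Appendix B. In a power game, $q_j$ is then the congestion of an RRH that is free for MVNOs $1,\dots,j$ and too expensive for the others.

**Proposition 2** (Levels)**.** *The following statements hold.*

*(i) $q_1\le\dots\le q_M$ and $\lambda_j/(D+1)\le q_j\le\max_{i\le j}\lambda_i$.*

*(ii) $\sum_{i:\,q_i\le t}(\lambda_i-t)^+\le Dt$ for every $t>0$.*

*(iii) In a power game with $D=d$, every used RRH satisfies $F_j\le q_j/\phi$ and $\phi\ge q_j-\eta_j$ for all $j$.*

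*Proof:* The left side of (4) is nondecreasing in $j$, contains the term $(\lambda_j-q_j)^+$, and is positive. This gives (i). In (ii), a nonempty index set is a prefix $\{1,\dots,k\}$, so the sum is at most $Dq_k\le Dt$.

The first inequality in (iii) is trivial if $q_j>\phi$, and follows from (3) and (4) otherwise. If the second failed, then (1) and (3) would give $d\phi\ge\sum_{i\le j}(\lambda_i-q_j)^+=dq_j$, although $\phi<q_j$. ■

### B. Certifying Upper Bounds

A *certificate* for a NE is a vector $\boldsymbol\kappa$ with $0\le\kappa_j\le\max_{i\le j}\lambda_i$ for all $j$. At each RRH, let $K=\max_m(\kappa_m-\eta_m)^+$. At a used RRH, also let

$$\bar\kappa=\sum_ms_m\kappa_m,\qquad \Psi=K\left(\frac{K}{(\alpha+1)\phi}\right)^{1/\alpha},$$

with $\Psi=0$ if $\alpha=0$.

**Proposition 3** (Certificates)**.** *Let $\boldsymbol\kappa$ be a certificate for a NE of a polynomial game, and let $\gamma>0$.*

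*(i) If $\bar\kappa-\frac d{d+1}\Psi\ge\gamma\sum_ms_m(\phi+\eta_m)$ at every used RRH, then $C^{\rm NE}\le C^{\rm OPT}/\gamma$.*

*(ii) If $\Psi\le\bar\kappa$ at every used RRH and $\kappa_m\ge\gamma\lambda_m$ for all $m$, then $C^{\rm NE}\le(d+1)C^{\rm OPT}/\gamma$.*

*Proof:* Let $Y_r$ be the optimal loads. Since $\eta_{m,r}\ge\kappa_m-K_r$,

$$C^{\rm OPT}\ge\sum_m\kappa_mn_m-\sum_rY_r\big(K_r-f_r(Y_r)\big). \tag{5}$$

The first sum equals $\sum_rX_r\bar\kappa_r$, taken over the used RRHs.

Suppose that $r$ is unused or has $\alpha=0$. Then (2) gives $\lambda_i-\eta_i\le f(0)$ for all $i$. By (1) and the definition of a certificate, $K\le f(0)$. The term of $r$ in the second sum is therefore nonpositive.

At any other RRH, the weighted AM–GM inequality gives $f(Y)\ge\phi(Y/X)^\alpha$. Maximizing over $Y$ bounds its term by $\frac\alpha{\alpha+1}X\Psi\le\frac d{d+1}X\Psi$. Now (i) follows from (5). Part (ii) follows from (i), because $\phi+\eta_m\le\lambda_m$ whenever $s_m>0$. ■

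### C. Constructing Inefficient Equilibria

We build power games from their equilibria. A *design* consists of marginal costs $\lambda_m>0$, loads $X_r>0$ and charges $\eta_{m,r}\in[0,\infty]$, where each RRH has $\eta_{m,r}<\lambda_m$ for some $m$. Define $\phi_r>0$ by

$$\sum_m(\lambda_m-\eta_{m,r}-\phi_r)^+=d\phi_r.$$

Take the shares from (3) with $\alpha=d$, and set

$$N_r=X_r\phi_r^{-1/d},\qquad \xi_{m,r}=s_{m,r}X_r,\qquad n_m=\sum_r\xi_{m,r}.$$

We require $n_m>0$ for all $m$, and use the convention $0\cdot\infty=0$.

**Proposition 4** (Realizing a Design)**.** *Suppose that the charge matrix of a design is an entrywise limit of matrices $(\pi_mp_r)$. If $\boldsymbol\nu$ serves the demands $n_m$ without using an infinite charge, then $P(M,d)\ge C(\boldsymbol\xi)/C(\boldsymbol\nu)$. The same holds for games with two price lists and limits of matrices $(\pi_mp_r+\pi'_mp'_r)$.*

*Proof:* Apply the construction to each approximating matrix, with the same $\lambda_m$ and $X_r$. By (3), the result is a power game together with a NE. Congestions and shares are continuous in the numbers $(\lambda_m-\eta_{m,r})^+$, and entries tending to infinity eventually carry no flow. Thus the capacities, demands and equilibrium costs converge to those of the design. Rescaling each row of $\boldsymbol\nu$ to the approximating demand gives feasible allocations whose costs converge to $C(\boldsymbol\nu)$. ■

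Take $\pi_m=T^m$ and let $T\to\infty$. The price $T^{-j-1/2}$ yields an RRH of *type $j$*, with charge $0$ for MVNOs $1,\dots,j$ and $\infty$ for the others. Its congestion is $q_j$. Our main construction has one RRH of each type.

**Proposition 5** (Chain Construction)**.** *Let $M\ge2$ and $4/d\le\delta\le\delta_j<z_j\le1$ for $2\le j\le M$. Define*

$$\Lambda_1=1,\quad\Lambda_j=\frac{\Lambda_{j-1}}{1-\delta_j},\quad U_j=\prod_{k=2}^{j-1}\Big(1-\frac{\delta_k}{z_k}\Big),\quad V_j=\Lambda_j^2U_j,\quad\rho=1-\frac{2+\ln(d\delta)}{d\delta}.$$

*Then*

$$P(M,d)\ge\frac{\rho^{d+2}\,V_M}{ed+\sum_{j=2}^MV_jz_j^d}. \tag{6}$$

The proof is in Appendix A. At equilibrium, MVNO $j$ spreads its users over RRH $j$ and the cheaper RRHs that follow it. Keeping every MVNO on its own RRH multiplies the load of RRH $j\ge2$ by at most $z_j/\rho$, which can be close to $1/2$. Payments vanish in the limit, so the loss is entirely in congestion.

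## IV. The Price of Anarchy

### A. Arbitrarily Many MVNOs

By Proposition 2(iii), the MVNOs of level at most $t$ hold at most a fraction $t/\phi$ of any RRH in a power game. The average level on an RRH is thus at least $\phi/2$. This is the source of the base $2$, and a refinement of the argument covers all polynomials.

**Theorem 6** (The PoA is single-exponential)**.** *For every $d\ge1$,*

$$\overline P(d)\le(d+1)(d+2)\,2^{d-1}.$$

The proof is in Appendix B. The base cannot be lowered, and for power games we also determine the second-order term.

**Theorem 7** (Sharp growth of the PoA)**.** *As $d\to\infty$,*

$$P(d)=2^d\exp\big(-(1+o(1))\sqrt{d\ln d}\,\big).$$

*In particular, $\overline P(d)^{1/d}\to2$.*

The proof is in Appendix C.

### B. The Impact of the Number of MVNOs

Two MVNOs already make the PoA unbounded in $d$. Each further MVNO adds one to the exponent, up to logarithmic factors.

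**Theorem 8** (A fixed number of MVNOs)**.** *As $d\to\infty$, we have $P(2,d)=\Theta(d)$. For fixed $M\ge3$, we have $P(M,d)=\Theta\big((d/\ln d)^{M-1}\big)$, with constants depending on $M$.*

The proof is in Appendix D.

One recursion describes the passage from polynomial to exponential growth. Let $y_1=1$, and let $y_j\in(0,1)$ be the unique solution of

$$y_j^d=4(1-y_j)\,y_{j-1}^{d+1}. \tag{7}$$

The function $y^d/(1-y)$ is increasing and equals $4\cdot2^{-(d+1)}$ at $y=1/2$, so $y_j>1/2$. Since $4y(1-y)\le1$, the sequence is nonincreasing. Also define

$$H(t)=-\ln\big(4t(1-t)\big),\qquad I(y)=\int_y^1\frac{\mathrm dt}{tH(t)}.$$

The function $I$ decreases continuously from $\infty$ to $0$ on $(1/2,1]$.

**Theorem 9** (A growing number of MVNOs)**.** *The following statements hold.*

*(i) For all $M$ and $d$, $P(M,d)\le4d(d+1)^2\,y_M^{-d}$.*

*(ii) For every $\mu>0$ there is $A$ such that $P(M,d)\ge d^{-A}y_M^{-d}$ whenever $d$ is large and $2\le M\le\mu d$.*

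*(iii) If $d\to\infty$ and $M/d\to\mu\in(0,\infty)$, then $P(M,d)^{1/d}\to\beta(\mu):=1/I^{-1}(\mu)$.*

The proof is in Appendix E. The rate $\beta(\mu)$ increases from $1$ to $2$.

### C. A Second Price List

Suppose that MVNOs also weigh a second attribute of each RRH, so that $\eta_{m,r}=\pi_mp_r+\pi'_mp'_r$ with nonnegative factors. The order (1) can then fail, and the worst case of general splittable games returns.

**Theorem 10** (Two price lists)**.** *For every $d\ge2$, the supremum of the PoA over power games with two price lists and any number of MVNOs is $\big((1+\sqrt{d+1})/2\big)^{d+1}$.*

The proof is in Appendix F. The value and the upper bound are due to [4]. Our addition is that two price lists suffice to attain it.

## V. Related Work

Cominetti, Correa and Stier-Moses [2] and Harks [3] bounded the PoA of atomic splittable games, and the linear analysis of [1] belongs to this line of work. The closest result to ours is that of Roughgarden and Schoppmann [4]. They prove that, for $d\ge2$, the worst-case PoA of splittable congestion games with polynomial costs of degree at most $d$ and nonnegative coefficients is $\big((1+\sqrt{d+1})/2\big)^{d+1}$. Their upper bound covers the slicing game, because each charge $\eta_{m,r}$ can be represented by a private resource of constant cost. Theorem 6 improves that bound by a factor $d^{\Omega(d)}$ for one price list. Appendix F adapts the idea of their layered singleton examples.

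With equal weights, the game has common costs on parallel links. Hayrapetyan, Tardos and Wexler [5] showed that an atomic equilibrium then costs no more than the nonatomic one, and Bhaskar, Fleischer and Huang [6] extended this to series-parallel networks. Nonatomic congestion games have PoA $O(d/\ln d)$ [7], even with player-specific constant charges. The exponential loss therefore needs both unequal weights and MVNOs of non-negligible size.

Heterogeneous price sensitivities have also been studied in nonatomic routing, usually with an objective that excludes payments [8, 9]. Here, as in [1], weighted payments are part of the social cost. Kapoor and Shin [10] treat class-dependent delays for nonatomic and unsplittable flows. Caballero *et al.* [11] bound the PoA of a different slicing game, based on resource shares.

Bounding the PoA through convex duality, as in Proposition 3, is an established method; see Kulkarni and Mirrokni [12]. The nested access pattern of our chain is that of the hierarchical servers of Bar-Noy, Freund and Naor [13]. The new ingredient in the upper bounds is to build the dual variables from prefixes of the order (1), rather than from each player's own marginal cost.

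## VI. Conclusions

Under degree-$d$ congestion, private price sensitivities raise the worst-case PoA of RAN slicing from $O(d/\ln d)$ to $2^{d-o(d)}$. The common price list is what keeps it single-exponential. Since the loss occurs at the equilibrium itself, a better algorithm for reaching the NE cannot remove it.

Our constructions use widely separated weights, prices and capacities. We have not determined the PoA when these lie in bounded ranges, or the second-order term for general polynomial games.

## Appendix

### A. Proof of Proposition 5 (Chain Construction)

*Proof:* Put $\lambda_1=1$ and $\lambda_j=\delta_j\Lambda_j$ for $j\ge2$. Then $\Lambda_j=\sum_{i\le j}\lambda_i$, and (4) gives $dq_j\le\Lambda_j$. Let $k=\lceil\ln(d\delta)/\delta\rceil$. Bounding the last $k$ terms below by $q_j$ and the earlier ones by $\lambda_i$, we obtain

$$\Lambda_j-dq_j=\sum_{i\le j}\min\{\lambda_i,q_j\}\le\Big(\frac kd+e^{-k\delta}\Big)\Lambda_j\le(1-\rho)\Lambda_j.$$

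Thus $\rho\Lambda_j\le dq_j\le\Lambda_j$, where $\rho>0$ because $d\delta\ge4$.

Let RRH $j$ have type $j$. With $U_{M+1}:=0$, choose the loads

$$X_1=d,\qquad X_j=dq_j(U_j-U_{j+1})\quad(2\le j\le M).$$

Every demand is positive, since $\lambda_j>q_j$. By (3), MVNO $i\le j$ places at most $\lambda_i(U_j-U_{j+1})$ on RRH $j\ge2$. Summing over $j$ gives $n_1\le d+1$ and $n_i\le\lambda_iU_i$ for $i\ge2$.

Let $\boldsymbol\nu$ place all users of MVNO $j$ on RRH $j$. For $j\ge2$,

$$X_j\ge\rho\Lambda_jU_j\delta_j/z_j\ge\rho n_j/z_j,$$

so the cost of RRH $j$ under $\boldsymbol\nu$ is

$$n_jq_j(n_j/X_j)^d\le\frac{V_j}d\Big(\frac{z_j}\rho\Big)^d.$$

Since $q_1=1/(d+1)$, the cost of RRH 1 is at most $(1+1/d)^d\le e$. The equilibrium costs at least $X_Mq_M=dq_M^2U_M\ge\rho^2V_M/d$. Proposition 4 now gives (6). ■

### B. Proof of Theorem 6 (The PoA is single-exponential)

*Proof:* Take $D=d/2$, $\theta=2^{-d}$ and $\kappa_j=\theta q_j$. By Proposition 2(i), this is a certificate with $\kappa_j\ge\theta\lambda_j/(D+1)$. By Proposition 3(ii), it suffices to prove $\Psi\le\bar\kappa$ at a used RRH with $\alpha>0$ and $K=\kappa_j-\eta_j>0$.

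Rescale costs so that $\phi=1$, and put $a=D/\alpha\ge1/2$. Then $\theta^{1/\alpha}=4^{-a}\le1/2$. Let $F(t)=\sum_{i:\,q_i\le t}s_i$, so that

$$\bar q:=\bar\kappa/\theta=\int_0^\infty(1-F(t))\,\mathrm dt.$$

By (3) and Proposition 2(ii),

$$F(t)\le at\qquad(0<t\le1). \tag{8}$$

*Case 1: $q_j\le1+\eta_j$.* Here $K\le\theta(q_j-\eta_j)\le\theta$, so $\Psi\le\theta4^{-a}$. If $a\le1$, then (8) gives $\bar q\ge1/2\ge4^{-a}$. If $a>1$, it gives $\bar q\ge1/(2a)\ge4^{-a}$.

*Case 2: $q_j>1+\eta_j$.* By (1) and (3), $\alpha s_i\ge(\lambda_i-q_j)^+$ for $i\le j$. Summing gives $aq_j\le1$. Hence $q_j\le\min\{2,2\alpha\}\le\alpha+1$, and

$$\Psi\le\theta q_j\Big(\frac{\theta q_j}{\alpha+1}\Big)^{1/\alpha}\le\frac{\theta q_j}2.$$

For $1<t<q_j$, equation (4) and Proposition 2(ii) give

$$\alpha(1-F(t))\ge\sum_{i\le j:\,q_i>t}(\lambda_i-q_j)^+\ge D(q_j-t).$$

Together with (8), this yields

$$\bar q\ge1-\frac a2+\frac a2(q_j-1)^2=\frac{q_j}2+\frac{(2-q_j)(1-aq_j)}2\ge\frac{q_j}2.$$

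In both cases $\Psi\le\bar\kappa$. ■

### C. Proof of Theorem 7 (Sharp growth of the PoA)

*Proof:* Write $\ell=\ln d$ and assume that $d$ is large.

*1) Lower bound.* Apply Proposition 5 with $\delta_j=\delta=\sqrt{\ell/d}$ and $z_j=z$, where $1/z=2-\delta-1/d$. Since $1-\delta/z=(1-\delta)^2+\delta/d$, we have $V_j/V_{j+1}\le1-\delta/d$. Thus $\sum_{j=2}^MV_j\le V_Md/\delta$, and $V_M\to\infty$ with $M$. Letting $M\to\infty$ in (6) gives

$$P(d)\ge\frac\delta d\,\rho^{d+2}\,(2-\delta-1/d)^d.$$

The lower bound follows, because

$$(d+2)\ln\rho=-(\tfrac12+o(1))\sqrt{d\ell},\qquad d\ln(2-\delta-1/d)=d\ln2-(\tfrac12+o(1))\sqrt{d\ell}.$$

*2) The certificate for the upper bound.* Fix a NE of a power game. All estimates below are uniform in the game and the RRH. Put

$$\tau=d^{-1/2},\qquad L=\sqrt d/\ell,\qquad\varepsilon=\sqrt{2\ln L/d}=(1+o(1))\sqrt{\ell/d}.$$

Note that $\varepsilon^2\le\tau=o(\varepsilon)$.

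Round each $q_i$ up to the nearest point $\hat q_i$ of the grid $\{e^{k\tau}:k\in\mathbb Z\}$. Call MVNO $i$ *large* if $\lambda_i\ge L\hat q_i$, and *small* otherwise. Let $\mathcal B$ be the set of rounded levels of the large MVNOs. Define

$$E(t)=\frac2d\sum_{b\in\mathcal B,\ b\le t}\big(\ln(Lb/t)\big)^+,\qquad g(t)=te^{-E(t)}.$$

At most $1+(\ln L)/\tau$ terms are nonzero at any $t$, so $0\le E=O(\ell^2\tau)$. The function $E$ jumps up by $\varepsilon^2$ at each point of $\mathcal B$. Between jumps it is nonincreasing, with $t|E'(t)|=O(\ell\tau)$ almost everywhere. An interval $(t,t']$ contains at most $1+\ln(t'/t)/\tau$ grid points. Therefore

$$e^{-\tau}g(t)\le g(t')\le(t'/t)^2g(t)\qquad(0<t\le t'). \tag{9}$$

In Steps 3–5 we show that, for some $y=\frac12\big(1+(1-o(1))\varepsilon\big)$ depending only on $d$, every used RRH satisfies

$$\sum_is_i\,g(\hat q_i)\ge e^{4\tau}y\,g(\phi). \tag{10}$$

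Assume (10), and set $\theta=y^d$ and $\kappa_j=e^{-\tau}\theta g(\hat q_j)$. Then $\theta q_j/2\le\kappa_j\le\theta q_j$, so $\boldsymbol\kappa$ is a certificate.

Suppose that $K=\kappa_j-\eta_j>0$. Proposition 2(iii) gives $K\le\theta\phi$ and $\phi\ge(1-\theta)q_j\ge e^{-2\tau}\hat q_j$. By (9), $g(\hat q_j)\le e^{4\tau}g(\phi)$. Hence (10) yields $\Psi\le y\kappa_j\le\bar\kappa$. Proposition 3(ii) gives $P(d)\le2(d+1)^2y^{-d}$, which is the required upper bound.

*3) A sharper bound on the shares.* Rescale so that $\phi=1$. This shifts the grid but preserves its logarithmic spacing. From now on, sums over $b$ range over $\mathcal B\cap(0,1]$, and $m_b=\min\{Lb,1\}$. The spacing gives $\sum_bb=O(1/\tau)$.

For $0\le t<1$, let $F(t)=\sum_{i:\,\hat q_i\le t}s_i$, and let $S(t)$ be the part of this sum due to small MVNOs. Put

$$w(t)=\frac1d\sum_{b\le t}(m_b-t)^+.$$

By Proposition 2(ii),

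$$t\ge\frac1d\sum_{\hat q_i\le t}(\lambda_i-1)^++\frac1d\sum_{\hat q_i\le t}\big(\min\{\lambda_i,1\}-t\big)^+.$$

The first term is at least $F(t)$ by (3). Large MVNOs contribute at least $w(t)$ to the second. A small MVNO in this sum with $s_i>0$ has $1<\lambda_i\le L$ and $s_i\le L/d$, so it contributes at least $(1-t)s_i/L$. Consequently,

$$\Delta(t):=t-w(t)-F(t)\ge(1-t)S(t)/L\ge0. \tag{11}$$

*4) The effect of $E$.* Put $u_i=\min\{\hat q_i,1\}$ and $h(u)=u\big(E(1)-E(u)\big)$. By (9) and $e^x\ge1+x$,

$$e^\tau\sum_is_i\frac{g(\hat q_i)}{g(1)}\ge Z:=\sum_is_i\big(u_i+h(u_i)\big).$$

Since $\tau=o(\varepsilon)$, it suffices to prove $Z\ge\frac12+(\frac12-o(1))\varepsilon$. We have

$$\sum_is_iu_i=\tfrac12+J,\qquad J=\int_0^1(t-F(t))\,\mathrm dt=\int_0^1(w+\Delta).$$

If $J\ge\sup E+\varepsilon$, we are done, because $|h|\le\sup E$. Otherwise $J=O(\ell^2\tau)$. As $F$ is nondecreasing and $F(t)\le t$, a gap $t_0-F(t_0)=x$ forces $J\ge x^2/2$. Hence $\sup_t(t-F(t))=O(\ell\sqrt\tau)$.

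The total variation of $h$ on $(0,1]$ is at most

$$\sup E+\varepsilon^2\sum_bb+O(\ell\tau)=O(\ell^2\tau).$$

Since $h(1)=0$, integration by parts gives

$$\sum_is_ih(u_i)-\int_0^1h=\int_{(0,1]}\big(t-F(t^-)\big)\,\mathrm dh(t)=O(\ell^3\tau^{3/2})=O(\tau).$$

Direct integration gives

$$\int_0^1h=\frac12\int_{(0,1]}t^2\,\mathrm dE(t)=\sum_b\Big(\frac{\varepsilon^2b^2}2-\frac{m_b^2-b^2}{2d}\Big),\qquad\int_0^1w=\sum_b\frac{(m_b-b)^2}{2d}.$$

Adding these and using $\frac1d\sum_bb(m_b-b)=O(\tau)$, we obtain

$$Z\ge\frac12+\int_0^1\Delta+\frac{\varepsilon^2}2\sum_bb^2-O(\tau). \tag{12}$$

*5) Balancing the two gains.* We may assume $\int_0^1\Delta\le\varepsilon$, since otherwise (12) suffices. Put $\zeta=\ell^{-1/6}$. Integrating (11) over $[1-\zeta,1)$ gives

$$S(1-\zeta)\le2L\varepsilon/\zeta^2=O(\zeta).$$

Let $0=b_0<b_1<\dots<b_n=1-\zeta$, where the interior points are those of $\mathcal B\cap(0,1-\zeta)$. Put $S_k=S(b_k)-S(b_{k-1})$. On $[b_{k-1},b_k)$, the function $w$ does not increase, and $F$ increases by at most $S_k$. Thus $\Delta(t)\ge(t-b_{k-1}-S_k)^+$ there, and

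$$\int_{b_{k-1}}^{b_k}\Delta+\frac{\varepsilon^2b_k^2}2\ge\frac{\big((b_k-b_{k-1}-S_k)^+\big)^2+\varepsilon^2b_k^2}2\ge\varepsilon b_k(b_k-b_{k-1}-S_k).$$

Sum over $k$, using $\sum_kb_k(b_k-b_{k-1})\ge(1-\zeta)^2/2$:

$$\int_0^1\Delta+\frac{\varepsilon^2}2\sum_bb^2\ge\varepsilon\Big(\frac{(1-\zeta)^2}2-S(1-\zeta)\Big)-\frac{\varepsilon^2}2=\big(\tfrac12-o(1)\big)\varepsilon.$$

With (12), this proves (10). The statement about $\overline P(d)$ follows from the lower bound and Theorem 6. ■

### D. Proof of Theorem 8 (A fixed number of MVNOs)

*Proof:* Fix $M\ge2$ and let $d$ be large.

*1) Lower bound.* We take $\lambda_{M-1}=\lambda_M=\lambda$ and use a special RRH, denoted $\ast$. It is free for MVNOs $1,\dots,M-1$ and charges $\lambda/2$ to MVNO $M$. With $\pi_m=T^m$, it arises from the price $\lambda T^{-M}/2$.

For $M=2$, take $\lambda=1$, and use RRH $\ast$ and an RRH of type 2, both with load 1. As $d\to\infty$, their shares tend to $(2/3,1/3)$ and $(1/2,1/2)$, respectively. The equilibrium thus includes a payment of $1/6-o(1)$. Let MVNO 2 move all its users from $\ast$ to the other RRH, and let MVNO 1 move the same amount in the opposite direction. Loads are unchanged and payments disappear. The new cost is at most $4/d$, so $P(2,d)=\Omega(d)$.

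For $M\ge3$, put

$$\sigma=\frac{M\ln d}d,\qquad G=\frac1{4M\sigma},\qquad\lambda_i=G^{i-1}\quad(i\le M-1),$$

so that $\lambda=G^{M-2}$. Use RRH $\ast$ and one RRH $j$ of each type $j\le M$. All loads are 1, except $X_1=dM\sigma$.

Since $G\to\infty$, MVNOs $M-1$ and $M$ have the same limiting shares on RRHs $\ast$ and $M$ as above. The equilibrium therefore costs $\Omega(\lambda)$. For $2\le j\le M-1$ we have $dq_j\le2\lambda_j$, so the share of MVNO $j-1$ on RRH $j$ is at least $1/(2G)-1/d\ge M\sigma$.

Hence the following moves are feasible:

- MVNOs $M-1$ and $M$ perform the exchange above, which removes all payments.
- MVNO $M-1$ moves $\sigma$ from each of RRHs $\ast$ and $M$ to RRH $M-1$.
- For $2\le j\le M-1$, MVNO $j-1$ moves $(M-j+2)\sigma$ from RRH $j$ to RRH $j-1$.

RRH 1 now has load $(1+1/d)X_1$ and costs at most $eM\sigma$. Every other RRH has load $1-\sigma$ and costs at most $\lambda(1-\sigma)^d\le\lambda d^{-M}\le d^{-2}$. By Proposition 4,

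$$P(M,d)=\Omega(\lambda/\sigma)=\Omega\big((d/\ln d)^{M-1}\big).$$

*2) Upper bound.* Fix a NE. Put $c=1/(32M^2)$ and $\epsilon=c\ln d/d$. Define

$$w_1=\frac1{8M},\qquad w_2=\begin{cases}w_1\epsilon&\text{if }\lambda_2\ge\sqrt d\,\lambda_1,\\ w_1c/d&\text{otherwise,}\end{cases}\qquad w_k=w_1\epsilon^{k-1}\quad(k\ge3),$$

and

$$\Lambda_j=\sum_{i\le j}\lambda_i,\qquad\kappa_j=\sum_{i\le j}w_i\lambda_i,\qquad\psi_j=\kappa_j\ln\frac{\Lambda_j}{2M\kappa_j}.$$

As $\kappa_j\le\Lambda_j/(8M)$, the vector $\boldsymbol\kappa$ is a certificate and $\psi_j\ge\kappa_j$. The function $x\ln(B/x)$ increases in $B$, and in $x$ for $x\le B/e$. Thus $\psi_j$ is nondecreasing in $j$.

Next, $\kappa_k/\Lambda_k\ge w_1\epsilon^{k-1}$ for every $k$. In the second case for $w_2$, this holds at $k=2$ because $\kappa_2/\Lambda_2\ge w_1/(1+\sqrt d)$. Every other inductive step holds because $\kappa_k/\Lambda_k$ is a weighted average of $\kappa_{k-1}/\Lambda_{k-1}$ and $w_k$.

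We claim that

$$16M^2d\,w_k\Lambda_{k-1}\le\psi_k\qquad(2\le k\le M). \tag{13}$$

For $k\ge3$, this follows from $\psi_k\ge\psi_{k-1}\ge\frac12\Lambda_{k-1}w_1\epsilon^{k-2}\ln d$. For $k=2$, use $\psi_2\ge\kappa_1\ln(4\Lambda_2/\lambda_1)$. This is at least $\frac12\kappa_1\ln d$ in the first case and at least $\kappa_1$ in the second.

Let $w_*=\min_iw_i$. We verify Proposition 3(i) with $\gamma=w_*/4$. If $K=0$, the condition follows from $\kappa_i\ge w_*\lambda_i$. So let $K=\kappa_j-\eta_j>0$. By (1) and (3),

$$(d+1)\phi\ge\max_{i\le j}\lambda_i-\eta_j\ge\frac{\Lambda_j}{2M}.$$

Put $x=\psi_j/(d\kappa_j)$, which is $O(\ln d/d)$ and hence at most 1. Then $\Psi\le Ke^{-x}\le K(1-x/2)$, so

$$\frac d{d+1}\Psi\le\kappa_j-\frac{\psi_j}{2d}-\frac{\eta_j}4.$$

Equation (3) also gives $F_{k-1}\le\Lambda_{k-1}/(d\phi)\le4M\Lambda_{k-1}/\Lambda_j$. Using $\lambda_k\le\Lambda_j$ for $k\le j$ and (13), we get

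$$\bar\kappa\ge\kappa_j-\sum_{k=2}^jF_{k-1}w_k\lambda_k+\sum_{k>j}s_kw_k\lambda_k\ge\kappa_j-\frac{\psi_j}{4d}+w_*\sum_{k>j}s_k\lambda_k.$$

Since $\psi_j\ge\kappa_j\ge w_*\Lambda_j$ and $F_j\phi\le\Lambda_j/d$, it follows that

$$\bar\kappa-\frac d{d+1}\Psi\ge\frac{w_*}4\Big(\frac{\Lambda_j}d+\eta_j+\sum_{k>j}s_k\lambda_k\Big)\ge\frac{w_*}4\sum_is_i(\phi+\eta_i).$$

Therefore $C^{\rm NE}/C^{\rm OPT}\le4/w_*$. This is $O(d)$ for $M=2$ and $O((d/\ln d)^{M-1})$ for $M\ge3$. ■

### E. Proof of Theorem 9 (A growing number of MVNOs)

*Proof: (i)* Fix a NE and put $\delta_j=1-q_{j-1}/q_j\in[0,1)$ for $j\ge2$. Let $z_1=1$, and let $z_j\in(\delta_j,1]$ solve

$$z_j^d(z_j-\delta_j)=(1-\delta_j)^2z_{j-1}^{d+1}. \tag{14}$$

A solution exists because the left side increases from $0$ to $1-\delta_j$ on this interval. By AM–GM, $(1-\delta_j)^2\ge4(1-z_j)(z_j-\delta_j)$. Hence $z_j^d\ge4(1-z_j)z_{j-1}^{d+1}$, and induction gives $z_j\ge y_j>1/2$.

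Set $k_j=q_jz_j^d$. This sequence is nondecreasing. That is clear when $z_j\ge z_{j-1}$, and otherwise (14) gives

$$\frac{k_j}{k_{j-1}}=\frac{(1-\delta_j)z_{j-1}}{z_j-\delta_j}\ge1.$$

Multiplying (14) by $q_j^2$ and rearranging gives

$$q_jk_j(1-z_j)=q_{j-1}k_{j-1}(1-z_{j-1})+q_{j-1}(k_j-k_{j-1}),$$

and therefore

$$\sum_{i<j}q_i(k_{i+1}-k_i)=q_jk_j(1-z_j). \tag{15}$$

Use the certificate $\kappa_j=\omega k_j$ with $\omega=1/(4d)$. If $K=\kappa_j-\eta_j>0$ at a used RRH, then Proposition 2(iii) gives $\phi\ge(1-\omega)q_j$ and $F_i\le q_i/\phi$. By (15),

$$\frac{\bar\kappa}\omega\ge k_j-\sum_{i<j}F_i(k_{i+1}-k_i)\ge k_j\frac{z_j-\omega}{1-\omega}\ge k_jz_j(1-2\omega).$$

On the other hand,

$$\frac\Psi\omega\le k_jz_j\Big(\frac\omega{1-\omega}\Big)^{1/d}\le k_jz_j(1-2\omega),$$

because $\omega/(1-\omega)\le1/2\le(1-2\omega)^d$. Finally, $\kappa_j\ge\omega y_M^d\lambda_j/(d+1)$. Proposition 3(ii) proves (i).

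*(ii)* Equation (7) says that $(d+1)\ln(y_{j-1}/y_j)=H(y_j)$. As $H$ increases on $(1/2,1)$, we have $I(y_j)-I(y_{j-1})\le1/(d+1)$. Thus

$$(d+1)I(y_M)\le M-1. \tag{16}$$

For $M\le\mu d$, it follows that $2y_M-1\ge\delta$ for a constant $\delta=\delta(\mu)>0$. Also, (7) and Bernoulli's inequality give $1-y_2\ge1/(d+4)$.

Apply Proposition 5 with $z_j=y_j$ and $\delta_j=2y_j-1$. By (7),

$$V_j=\frac{y_j}{1-y_j}\prod_{k=2}^j\frac1{4y_k(1-y_k)}=\frac{y_j^{-d}}{1-y_j}.$$

Therefore

$$P(M,d)\ge\frac{\rho^{d+2}\,y_M^{-d}}{ed+M(d+4)}.$$

Since $\rho=1-O(\ln d/d)$, this proves (ii).

*(iii)* For $j\ge3$, the monotonicity of $H$ also gives

$$(d+1)\big(I(y_j)-I(y_{j-1})\big)\ge\frac{H(y_j)}{H(y_{j-1})}\ge1+\ln\frac{H(y_j)}{H(y_{j-1})}.$$

Summing yields

$$(d+1)I(y_M)\ge M-2-\ln\frac{H(y_2)}{H(y_M)}.$$

Here $H(y_2)\le\ln(d+4)$, and $H(y_M)$ is bounded away from zero. With (16), we obtain $I(y_M)\to\mu$. Parts (i) and (ii) now give (iii). ■

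### F. Proof of Theorem 10 (Two price lists)

*Proof:* The upper bound is the theorem of [4] stated in Section V.

For the lower bound, let $G=\sqrt{d+1}$. Take MVNOs and RRHs indexed by pairs $(i,k)$, with *layer* $1\le i\le Q$ and $1\le k\le n$. Put $u=ni+k$ and $u'=ni+n+1-k$. MVNO $(i,k)$ has weights $(T^u,T^{u'})$ and marginal cost $G^i$. RRH $(i,k)$ has prices $(T^{-u-1/2},T^{-u'-1/2})$ and load $G^{-i}$.

As $T\to\infty$, RRH $(i,k)$ becomes free for MVNO $(i,k)$ and for all lower layers. Its charge for every other MVNO tends to infinity.

Now let $n\to\infty$ in this design. For $i\ge2$, the congestion of RRH $(i,k)$ solves

$$(G^i-\phi)^++n\sum_{l<i}(G^l-\phi)^+=d\phi.$$

Since $G-1<d$, it tends to $G^{i-1}$ from below. The equilibrium cost of this RRH thus tends to $1/G$. The share of MVNO $(i,k)$ tends to $(G-1)/d=1/(G+1)$, and layer $i-1$ divides the remainder equally. The limiting demand of MVNO $(i,k)$, for $i\ge2$, is therefore at most

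$$\frac{G^{-i}}{G+1}+\frac G{G+1}G^{-i-1}=\frac2{G+1}G^{-i}.$$

Place each MVNO entirely on the RRH with its own index. In the limit, an RRH of layer $i\ge2$ then costs at most $G^{-1}(2/(G+1))^{d+1}$. The load of an RRH of layer 1 at most doubles, so its cost is at most $2^{d+1}$. By Proposition 4, the supremum of the PoA is at least

$$\frac{Q-1}{2^{d+1}G+(Q-1)\big(2/(G+1)\big)^{d+1}}.$$

Letting $Q\to\infty$ completes the proof. ■

## References

[1] S. D'Oro, F. Restuccia, T. Melodia, and S. Palazzo, "Low-complexity distributed radio access network slicing: Algorithms and experimental results," arXiv:1803.07586, 2018.

[2] R. Cominetti, J. R. Correa, and N. E. Stier-Moses, "The impact of oligopolistic competition in networks," *Operations Research*, 2009.

[3] T. Harks, "Stackelberg strategies and collusion in network games with splittable flow," *Theory of Computing Systems*, 2011.

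[4] T. Roughgarden and F. Schoppmann, "Local smoothness and the price of anarchy in splittable congestion games," *Journal of Economic Theory*, vol. 156, pp. 317–342, 2015.

[5] A. Hayrapetyan, É. Tardos, and T. Wexler, "The effect of collusion in congestion games," in *Proc. ACM STOC*, 2006.

[6] U. Bhaskar, L. Fleischer, and C.-C. Huang, "The price of collusion in series-parallel networks," in *Proc. IPCO*, 2010.

[7] T. Roughgarden and É. Tardos, "Bounding the inefficiency of equilibria in nonatomic congestion games," *Games and Economic Behavior*, 2004.

[8] R. Meir and D. Parkes, "Playing the wrong game: Bounding externalities in diverse populations of agents," arXiv:1411.1751.

[9] B. L. Ferguson, P. N. Brown, and J. R. Marden, "The effectiveness of subsidies and tolls in congestion games," arXiv:2102.09655.

[10] S. Kapoor and J. Shin, "Price of anarchy in networks with heterogeneous latency functions," arXiv:1407.2991.

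[11] P. Caballero, A. Banchs, G. de Veciana, and X. Costa-Pérez, "Network slicing games: Enabling customization in multi-tenant networks," arXiv:1612.08446.

[12] J. Kulkarni and V. Mirrokni, "Robust price of anarchy bounds via LP and Fenchel duality," in *Proc. ACM-SIAM SODA*, 2015.

[13] A. Bar-Noy, A. Freund, and J. Naor, "On-line load balancing in a hierarchical server topology," *SIAM Journal on Computing*, 2001.
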